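# Input Overshoot in Bearing-Only Leader-Follower Formations: Sharp Bounds for Adaptive Variable-Structure Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the inputs of single-integrator followers can become when they reject disturbances of unknown bound $\beta$ from bearing measurements. The formation starts at its target. For the adaptive bearing-only law of Nguyen, Vu, Pham and Trinh, with $f\ge5$ followers and initial gains $\gamma^0<\beta$, the worst-case input along collision-free trajectories is exactly $\beta+(\beta-\gamma^0)\sqrt f$. This holds even if every follower has at most four neighbors. A gain-dependent adaptation rate makes the growth in $f$ arbitrarily slow. It is further proved that, in the plane, the growth cannot be removed by any local componentwise descent law that starts with inputs below $\beta$ and recovers uniformly from bounded disturbances on three-agent formations. If many leaders are allowed, the same obstruction occurs in disturbance-free tracking of a constant velocity.

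## I. Introduction

In bearing-only formation control, agents reach a prescribed shape by sensing only the directions to their neighbors [2], [3]. Nguyen, Vu, Pham and Trinh [1] showed that followers can also reject bounded disturbances, provided that no collision occurs. Each follower applies a signum input whose gain integrates its bearing error. It needs no communication, no disturbance bound and no knowledge of the formation's size. Leaderless formations were later treated in [4].

This design is motivated by the expectation that the gains settle near the magnitude of the disturbance. The theorems of [1] assert only that they converge. For a single plant, gain overestimation is a familiar problem, and remedies include decreasing gains [5], removing the effect of the initial error [6], and barrier functions [7]. Deterioration with network size is known for vehicle strings [8] and linear consensus dynamics [9]. These results do not determine the overestimation caused by interaction among adaptive followers.

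This paper determines that overestimation and how far it can be reduced. Throughout, the formation starts at its target, so that the input $u_i=-w_i$, of magnitude at most $\beta$, would cancel the disturbance $w_i$ and hold it there.

First, we find the exact worst-case input of the bearing-only law of [1] for $f\ge5$. For large $f$, we do the same for every bounded gain-dependent adaptation rate. The upper bound comes from the Lyapunov function of [1], with its quadratic term replaced by a Bregman-type term, a known device in adaptive control [10]. The new part is a matching example, in which almost all the energy supplied to the $f$ followers is delivered to one of them.

Second, we show that suitable rates make the dependence on $f$ arbitrarily weak.

Third, we prove that it cannot be eliminated within a class of planar descent laws with arbitrary memory. The proof uses a cascade of geometric levers that prolongs a short initial drift for any prescribed time. The last follower cannot distinguish this drift from a large disturbance of its own.

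Section II formulates the problems. Sections III and IV treat integral adaptation and general descent laws, respectively. Section V concerns formation tracking, Section VI gives a numerical example, and Section VII concludes.

*Notations.* The Euclidean, 1- and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The function $\operatorname{sgn}$ acts componentwise. Statements about inputs and derivatives hold for almost every time.

## II. Problem statement

### A. Bearing rigidity theory

Consider an undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$, and distinct points $p_i\in\mathbb R^d$, $d\ge2$. Put $z_{ij}=p_j-p_i$ and $g_{ij}=z_{ij}/\|z_{ij}\|$. A star denotes a value at the target $p^*$, and $P_{ij}=I-g_{ij}^*g_{ij}^{*\top}$. With $\Delta=z_{ij}-z_{ij}^*$ and $\ell=\|z_{ij}^*\|$, we have

$$\|g_{ij}-g_{ij}^*\|\le \frac{2\|\Delta\|}{\ell},\qquad g_{ij}-g_{ij}^*=\frac{P_{ij}\Delta}{\ell}+O\Big(\frac{\|\Delta\|^2}{\ell^2}\Big).\tag{1}$$

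The expansion holds with an absolute constant when $\|\Delta\|\le\ell/2$.

The target is *infinitesimally bearing rigid* if the equations $P_{ij}(\xi_j-\xi_i)=0$, $(i,j)\in\mathcal E$, are solved only by combinations of translations and scaling [2]. A single edge has this property, and adding a vertex with two nonparallel edges preserves it.

As in [1], [3], define

$$V(p)=\sum_{(i,j)\in\mathcal E}\big(\|z_{ij}\|-g_{ij}^{*\top}z_{ij}\big),\qquad r_i=\nabla_{p_i}V=-\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^*).$$

The function $V$ is convex and nonnegative. If $V=0$, then $P_{ij}z_{ij}=0$ on every edge. Hence, for a rigid target with two agents held fixed, $V$ vanishes only at $p^*$.

### B. Problem formulation

At least two leaders rest at their target positions. The $f$ followers obey

$$\dot p_i=u_i+w_i.\tag{2}$$

Write $\delta=p-p^*$, and let $r,u,w$ stack the followers' vectors.

**Assumption 1.** The target is infinitesimally bearing rigid, the agents' frames are aligned, and $p(0)=p^*$. The disturbance is measurable and satisfies $\|w(t)\|_\infty\le\beta$, where $\beta$ is unknown to the agents.

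For a given law, let $U_f(\beta)$ be the supremum of $\operatorname{ess\,sup}_t\|u(t)\|_\infty$ over all formations with $f$ followers, all disturbances, and all collision-free trajectories, of finite or infinite duration, satisfying Assumption 1.

**Problem 1.** Determine $U_f(\beta)$ for the bearing-only law of [1].

**Problem 2.** Determine how slowly $U_f(\beta)$ can grow for a law that knows neither $\beta$ nor $f$.

## III. Formation control with integral adaptation

### A. Control law

Consider

$$u_i=-\gamma_i\operatorname{sgn}(r_i),\qquad \dot\gamma_i=\phi(\gamma_i)\|r_i\|_1,\qquad \gamma_i(0)=\gamma^0>0,\tag{3}$$

where $\phi:[\gamma^0,\infty)\to(0,\infty)$ is continuous and bounded. As in [1], solutions are those of the differential inclusion with $\operatorname{sgn}(0)=[-1,1]$. The choice $\phi\equiv\kappa$ is the law of [1, Section IV] with a common adaptation rate.

Let $\Gamma:[0,\infty)\to[\gamma^0,\infty)$ be the inverse of $\gamma\mapsto\int_{\gamma^0}^{\gamma}ds/\phi(s)$. Then

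$$\gamma_i(t)=\Gamma\Big(\int_0^t\|r_i\|_1\Big).\tag{4}$$

For $\beta>\gamma^0$, define $\Psi$ and the number $G_f>\beta$ by

$$\Psi(\gamma)=\int_\beta^\gamma\frac{s-\beta}{\phi(s)}\,ds\ge0,\qquad \Psi(G_f)=f\,\Psi(\gamma^0).\tag{5}$$

On $[\beta,\infty)$, $\Psi$ increases from $0$ to $\infty$. Thus $G_f$ is well defined and tends to infinity with $f$.

### B. Stability and overshoot analysis

We begin with the upper bound.

**Lemma 1.** *Let Assumption 1 hold with $\beta>\gamma^0$. Along every collision-free trajectory of (2)–(3):*

*(i) $V\le f\Psi(\gamma^0)$ and $\|u_i\|_\infty\le\gamma_i\le G_f$.*

*(ii) For each $\varepsilon>0$, the total time during which $\|\delta\|\ge\varepsilon$ has a bound independent of the disturbance and the trajectory. If the trajectory is defined on $[0,\infty)$, then $\delta\to0$.*

*Moreover, no collision occurs if the target is dilated by a sufficiently large factor.*

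*Proof.* We have

$$\dot V=\sum_i r_i^\top(u_i+w_i)\le\sum_i(\beta-\gamma_i)\|r_i\|_1=-\frac{d}{dt}\sum_i\Psi(\gamma_i).$$

Thus $V+\sum_i\Psi(\gamma_i)\le f\Psi(\gamma^0)$, which gives (i).

Let $m_\varepsilon=\varepsilon^{-1}\min_{\|\delta\|=\varepsilon}V>0$, with the leaders fixed. If $\|\delta\|\ge\varepsilon$, convexity gives

$$\|r\|\,\|\delta\|\ge V\ge m_\varepsilon\|\delta\|.$$

By (4), $\int\|r\|\,dt\le f\Gamma^{-1}(G_f)$. The time in (ii) is therefore at most $f\Gamma^{-1}(G_f)/m_\varepsilon$. Since $\delta$ is Lipschitz, convergence follows.

After dilating the target by $L$, the inequality $\|\delta\|\ge\varepsilon L$ implies $V\ge m_\varepsilon\varepsilon L$. For large $L$ this is excluded by (i). Taking $\varepsilon$ below half the smallest distance in the original target rules out collisions. ∎

The bound $G_f$ assigns the whole Lyapunov budget to a single gain. The next theorem shows that the dynamics can come arbitrarily close to doing this.

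**Theorem 1.** *Consider the law (3) with $\beta>\gamma^0$, and put $\rho=\Gamma^{-1}(G_f)/\Gamma^{-1}(\beta)$. If $\rho<f-1$, which holds for all sufficiently large $f$, then $U_f(\beta)=G_f$. In particular, for $\phi\equiv\kappa$ and $f\ge5$,*

$$U_f(\beta)=\beta+(\beta-\gamma^0)\sqrt f .$$

*The supremum is approached by planar formations with two leaders and at most four neighbors per follower, under uniformly continuous disturbances, along trajectories that never collide and converge to the target.*

*Proof.* Lemma 1 gives $U_f\le G_f$. For every $M>0$,

$$\Gamma^{-1}(G_f)\le\Gamma^{-1}(\beta+M)+\Psi(G_f)/M,$$

so $\rho=o(f)$ by (5). If $\phi\equiv\kappa$, then $G_f=\beta+(\beta-\gamma^0)\sqrt f$ and $\rho=1+\sqrt f$, which is less than $f-1$ for $f\ge5$.

It remains to construct the examples. We work in a coordinate plane and take all other components to be zero. Put $N=f-1$ and $\tau=\rho/N\in(0,1)$. Note that $\rho>1$.

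*Step 1: a scalar motion.* Let $E(s)$ solve

$$E''=\beta-\Gamma(E)+\tau\big(\beta-\Gamma(\rho E)\big),\qquad E(0)=E'(0)=0,\tag{6}$$

and put $y=E'$. With $J(E)=\int_0^E(\beta-\Gamma)$, integration gives

$$\tfrac12y^2=J(E)+J(\rho E)/N.\tag{7}$$

Let $E_\beta=\Gamma^{-1}(\beta)$. A change of variable yields

$$J(E_\beta)=\Psi(\gamma^0),\qquad J(\rho E_\beta)=\Psi(\gamma^0)-\Psi(G_f)=-N\Psi(\gamma^0).$$

The right side of (7) is strictly concave and vanishes at $0$ and $E_\beta$. It is therefore positive between them. Also $y'(0)>0$. Hence $E$ reaches any prescribed $E_1\in(0,E_\beta)$ at a finite time $s_1$, and

$$y(s)\ge c_1s\quad\text{on }[0,s_1]\tag{8}$$

for some $c_1>0$. Choose $E_1$ so that $\Gamma(\rho E_1)$ is as close to $G_f$ as desired. Define

$$a(s)=\int_0^s\big(\beta-\Gamma(E)\big),\qquad a_0(s)=\int_0^s\big(\beta-\Gamma(\rho E)\big).$$

By (6), $y=a+\tau a_0$.

*Step 2: the formation.* Put $N_+=\lceil N/2\rceil$, $N_-=\lfloor N/2\rfloor$, and

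$$n_\pm=\tfrac12(\tau\pm1,\ \tau\mp1),\qquad \sigma_\pm=\pm(1,-1),\qquad\sigma_0=-(1,1).$$

Then $\operatorname{sgn}n_\pm=\sigma_\pm$, $\|n_\pm\|_1=n_\pm^\top\sigma_\pm=1$, and $n_\pm^\top\sigma_0=-\tau$. Since $\rho>1\ge N_+-N_-$, the vector

$$n_0=-(N_+n_++N_-n_-)$$

has $\operatorname{sgn}n_0=\sigma_0$ and $\|n_0\|_1=\rho$.

Place follower $0$ at the origin, and write $(\pm,0)=0$. Along a ray perpendicular to $n_\pm$, place followers $(\pm,1),\dots,(\pm,N_\pm)$ in order. The two rays are not parallel. Join $(\pm,j-1)$ to $(\pm,j)$ by an edge of length

$$\ell_{\pm,j}=\frac{\eta_j}{\|n_\pm\|^2(N_\pm-j+1)},\qquad \eta_1=1,\quad \eta_j=\eta\ \ (j\ge2),$$

where $\eta>0$ is small.

Add two adjacent leaders at distance at least $D$ from all followers, on a line containing no follower. Join every follower to both. The resulting configuration $p^\circ$ is infinitesimally bearing rigid, and each follower has at most four neighbors.

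*Step 3: the linearized errors.* Consider the displacement field

$$x_0=a_0\sigma_0,\qquad x_{\pm,j}=\big(a+\eta(j-1)y\big)\sigma_\pm,$$

extended by zero at the leaders. It satisfies $n_\pm^\top(x_{\pm,j}-x_{\pm,j-1})=\eta_jy$. By (1), the $j$th edge of an arm contributes $(N_\pm-j+1)\,y\,n_\pm$ to the linearized error of its outer endpoint, and the negative of this to its inner endpoint. After summation, the arms contribute $y\,n_\pm$ at each $(\pm,j)$ and $y\,n_0$ at follower $0$. Write $n_i,\sigma_i$ for the vectors belonging to follower $i$.

*Step 4: an exact trajectory.* Take the target $p^*=Lp^\circ$ and prescribe

$$p(t)=Lp^\circ+\sqrt L\,x(s),\qquad s=t/\sqrt L\in[0,s_1].$$

Bearings are invariant under dilation, and $x(s)=O(s)$. For fixed $\eta$, (1) and Step 3 give

$$\sqrt L\,r_i(t)=y(s)\,n_i+O(s/D)+O(s/\sqrt L).$$

Both components of $n_i$ are nonzero. By (8), for large $D$ and $L$ we have $\operatorname{sgn}r_i=\sigma_i$ throughout $0<s\le s_1$.

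Define the gains by (4). As $D,L\to\infty$, they converge uniformly in $s$ to $\Gamma(E(s))$ on the arms and to $\Gamma(\rho E(s))$ at follower $0$. Now set

$$w_i=\dot p_i+\gamma_i\sigma_i=x_i'(s)+\gamma_i\sigma_i.$$

With this continuous disturbance, the prescribed path solves (2)–(3) exactly. Moreover,

$$w_i=\beta\sigma_i+O(\eta)+o(1)$$

uniformly, while $\|u_0\|_\infty=\gamma_0$ tends to $\Gamma(\rho E_1)$ at $s=s_1$.

To obtain $\|w\|_\infty\le\beta$, carry out the construction with a slightly smaller $\beta'$, choosing first $\eta$ small and then $D,L$ large. Both $G_f$ and $\rho$ are continuous in $\beta$, so the loss is arbitrarily small. Finally, extend $w$ by its last value. For large $L$, Lemma 1 shows that every continuation is collision-free and convergent. ∎

**Remark 1.** In the plane, these trajectories avoid all switching surfaces for $0<s\le s_1$. The large input is therefore not a chattering amplitude: each velocity component of follower $0$ reaches a magnitude close to $G_f-\beta$. The example does use widely different edge lengths.

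A larger constant rate $\kappa$ does not reduce the overshoot. A decreasing rate does.

**Theorem 2.** *Let $F:[0,\infty)\to[0,\infty)$ be convex with $F(0)=0$ and $F(s)\ge s$. Let $\kappa,h>0$ and $\phi(s)=\kappa e^{-F(s/h)}$. Under (3), for all $f\ge1$ and $\beta>\gamma^0$,*

$$U_f(\beta)\le\beta+h\big(2+F^{-1}(\ln f)\big).$$

*Proof.* All slopes of $F$ are at least $1$. Thus $1/\phi(s)\le e^{-(\beta-s)/h}/\phi(\beta)$ for $s\le\beta$, and $\Psi(\gamma^0)\le h^2/\phi(\beta)$.

Put $b=F^{-1}(\ln f)$. Since $F$ is superadditive, $1/\phi(s)\ge f/\phi(\beta)$ for $s\ge\beta+hb$. Therefore

$$\Psi\big(\beta+h(b+2)\big)\ge 2h^2f/\phi(\beta)\ge f\Psi(\gamma^0).$$

The claim follows from (5) and Lemma 1. ∎

**Remark 2.** A sufficiently fast-growing $F$ makes this bound grow more slowly than any prescribed function tending to infinity, with no knowledge of $f$. If an upper bound on $f$ is known, a small $h$ gives $U_f(\beta)\le\beta+\varepsilon$ for all $\beta>\gamma^0$. The cost is a larger transient bound $f\Psi(\gamma^0)$ in Lemma 1.

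## IV. Formation control with general descent laws

Theorem 2 leaves open whether a different mechanism could remove the dependence on $f$. This section excludes that for a broad class of laws in the plane.

### A. Class of control laws

**Definition 1.** A *local law* specifies, for each list of desired bearings and each $T>0$, a set of allowed pairs (measured bearing signals, input signal) on $[0,T]$. A trajectory is an absolutely continuous solution of (2) along which every follower's pair is allowed.

This permits memory, clocks and sliding motion. A follower does not know the formation's size or which of its neighbors are leaders.

**Assumption 2.** We have $d=2$, and the local law has the following properties.

(i) *Descent.* Each component satisfies $u_{i,k}\,r_{i,k}\le0$.

(ii) *Start-up.* There are $\beta_0\ge0$ and $t_0>0$ such that $\|u_i\|_\infty\le\beta_0$ on $[0,t_0]$ whenever follower $i$ has three neighbors and $\|g_{ij}(t)-g_{ij}^*\|\le t$ there.

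(iii) *Uniform recovery on triangles.* Fix a rigid target with two leaders and one follower, and fix $B,\varepsilon>0$. For all sufficiently large $T$, every collision-free trajectory on $[0,T]$ starting at the target, with measurable disturbance $\|w\|_\infty\le B$, satisfies $\|\delta(t)\|<\varepsilon$ at some $t\in[T/2,T]$.

Condition (i) allows signum, unit-vector, saturated and proportional terms with arbitrary nonnegative gains. Every law (3) satisfies Assumption 2. Condition (ii) holds for any $\beta_0>\gamma^0$ because $\dot\gamma_i$ is bounded when $i$ has three neighbors, and (iii) follows from Lemma 1(ii).

### B. Overshoot analysis

Fix $\beta>\beta_0$ and a proposed input bound $C>0$. Put

$$S=C+\beta,\quad c=\frac{\beta-\beta_0}{2},\quad \Lambda=\frac{6S}{c},\quad \mu=\frac{S}{(1+\Lambda^2)^{3/2}},\quad q=\frac{S+2c}{S+c}>1.$$

If $\|u\|_\infty\le C$ on $[0,T]$, then

$$\|\delta_i(t)\|_\infty\le St,\qquad \|\delta_j(t)-\delta_i(t)\|\le3St.\tag{9}$$

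Each follower in the construction receives a *direction* $e_i\in\{(\pm1,0),(0,\pm1)\}$. Let $\bar e_i$ be $e_i$ with its coordinates exchanged, so that $\bar e_i\perp e_i$. To *attach a pair at scale $L$* to $i$ means to add two neighbors $j_\pm$ of $i$, with directions $\pm\bar e_i$ and target positions

$$p_i^*+L(\pm\bar e_i-\Lambda e_i).$$

The pair acts as a lever. When its members move apart, follower $i$ cannot move fast enough to restore its bearings.

**Lemma 2.** *There is $A_0\ge6S$, depending only on $S$ and $\Lambda$, with the following property. Suppose that $L\ge A_0T$, that (9) holds at a time $t\le T$, and that $\bar e_i^\top(\delta_{j_+}-\delta_{j_-})\ge ct$ at that time. Then*

$$e_i^\top\sum_\pm\big(g_{ij_\pm}-g_{ij_\pm}^*\big)\ge\frac{\mu t}{L}.$$

*Proof.* The two edges have length $L\sqrt{1+\Lambda^2}$ and normals $e_i\pm\Lambda\bar e_i$. By (1), the linear part of the left side is

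$$\frac{\Lambda\,\bar e_i^\top(\delta_{j_+}-\delta_{j_-})+e_i^\top(\delta_{j_+}+\delta_{j_-}-2\delta_i)}{L(1+\Lambda^2)^{3/2}}\ge\frac{(\Lambda c-4S)t}{L(1+\Lambda^2)^{3/2}}=\frac{2\mu t}{L}.$$

The remainder is $O(S^2t^2/L^2)=O\big(S^2t/(A_0L)\big)$. It is at most $\mu t/L$ when $A_0$ is large. ∎

Next, levers are stacked so that each level drifts for longer than the one that drives it.

**Lemma 3.** *Let Assumption 2(i)–(ii) hold, and let $A\ge A_0$ and $T\ge\max\{1,t_0\}$. There are a rigid planar target with two leaders and a constant disturbance with $\|w\|_\infty=\beta$ such that:*

*(i) All distances in the target are at least $AT$.*

*(ii) Follower $0$ has exactly two neighbors, with target positions $p_0^*+AT(\pm1,-\Lambda)$.*

*(iii) Every trajectory on $[0,T]$ starting at the target with $\|u\|_\infty\le C$ satisfies $\|r_0(t)\|\ge\mu t/(AT)$.*

*Proof.* Choose an integer $k\ge1$ with $q^kt_0\ge T$. Give follower $0$ the direction $(0,1)$, and attach one pair at scale $AT$. Its members have depth $1$.

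Process the followers of depths $1,\dots,k$ one at a time. For the current follower, let $L_0$ be $AT$ plus the diameter of the set of points already placed. Attach pairs at scales $L_0,2L_0,\dots,NL_0$, where $N$ is so large that

$$\sum_{j=1}^N\frac{\mu}{jL_0}>3.\tag{10}$$

The new followers have depth one greater than the current one. All distances remain at least $AT$.

Finally, add two adjacent leaders, preserving this separation, on a line containing no follower. Join them to every follower except $0$. Each of those followers has two nonparallel edges to the leaders, and follower $0$ also has two nonparallel edges. Thus the target is rigid. Set $w_i=\beta e_i$.

Consider a trajectory as in (iii). By (1) and (9), every edge satisfies

$$\|g_{ij}(t)-g_{ij}^*\|\le\frac{6St}{AT}\le t.\tag{11}$$

Say that $i$ *drifts until $\theta$* if $e_i^\top\delta_i(t)\ge ct$ for $0\le t\le\min\{\theta,T\}$.

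A follower of depth $k+1$ has three neighbors. By (11) and the start-up condition, $e_i^\top\dot\delta_i\ge\beta-\beta_0=2c$ on $[0,t_0]$. It therefore drifts until $t_0$.

Suppose that $i$ has depth between $1$ and $k$, and that all followers attached to it drift until $\theta$. Lemma 2 applies to each of its pairs. Its three remaining edges contribute at most $3t$ in norm, by (11). Hence (10) gives

$$e_i^\top r_i(t)<0\qquad\text{for }0<t\le\min\{\theta,T\}.$$

The descent condition gives $e_i^\top u_i\ge0$ on this interval, so $e_i^\top\dot\delta_i\ge\beta\ge2c$ there. For $\theta\le t\le\min\{q\theta,T\}$,

$$e_i^\top\delta_i(t)\ge2c\theta-S(t-\theta)\ge ct.$$

Thus $i$ drifts until $q\theta$.

By induction, both followers of depth $1$ drift until $q^kt_0\ge T$. Lemma 2, applied to follower $0$, proves (iii). ∎

**Theorem 3.** *Let a local law satisfy Assumption 2, and let $\beta>\beta_0$. For every $C>0$, there are a rigid planar target with two leaders, a constant disturbance with $\|w\|_\infty=\beta$, and a time $T$ such that no trajectory on $[0,T]$ starting at the target satisfies $\|u\|_\infty\le C$. No collision can occur in $[0,T]$ before this input bound is violated.*

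*Proof.* Consider the triangle with leaders at $(\pm1,-\Lambda)$ and follower target $0$. Its two desired bearings are nonparallel. Hence the map from the follower's position to its pair of bearings is a local diffeomorphism at $0$ into the product of two circles. Choose $A\ge A_0$ so that its inverse is defined and Lipschitz, with some constant $M$, on all pairs whose members are within $6S/A$ of their desired values. Put

$$B=2M+C,\qquad\varepsilon=\frac{\mu}{8A}.$$

The triangle and these constants do not depend on $T$. Choose $T\ge\max\{1,t_0\}$ large enough for Assumption 2(iii), and take the formation of Lemma 3. While $\|u\|_\infty\le C$, (9) keeps all distances at least $AT/2$. This proves the assertion about collisions.

Suppose that a trajectory satisfies $\|u\|_\infty\le C$ throughout $[0,T]$. By (11), the bearings of follower $0$ remain within $6S/A$ of their desired values. Each changes at rate at most $3S/(AT/2)\le1$. They are therefore the bearings of a collision-free path $x(t)$ of the triangle's follower, with $x(0)=0$ and $\|\dot x\|\le2M$.

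Give that follower the input $u_0$ and the disturbance $\dot x-u_0$, whose maximum norm is at most $B$. Its desired bearings, measurements and input equal those of follower $0$. Hence $x$ is a trajectory of the same local law.

By (1), $\|r_0\|\le4\|x\|$. Lemma 3(iii) now gives $\|x(t)\|\ge\varepsilon$ throughout $[T/2,T]$, contradicting Assumption 2(iii). ∎

**Remark 3.** Laws designed only for approximate convergence may fail Assumption 2(iii). However, attaching enough pairs to follower $0$ in Lemma 3 gives $\|r_0(t)\|\ge Kt$ on $[0,T]$ for any prescribed $K$. Theorem 3 therefore also holds with (iii) replaced by the following condition: for each $C$, there are $K$ and $T\ge\max\{1,t_0\}$ such that this error growth forces the follower's input above $C$. The leakage rule $\dot\gamma_i=\kappa(\|r_i\|_1-\alpha\gamma_i)$ of [1, Remark 4] has this property.

## V. Application in formation tracking

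Let all leaders move with velocity $v^*$, and let the target move with them. Then $\dot\delta_i=u_i+w_i-v^*$ for each follower, and the bearings are those of $p^*(0)+\delta$. The upper bounds of Section III thus hold when $\beta$ bounds every $\|w_i-v^*\|_\infty$. The obstruction of Section IV persists with no disturbance at all.

**Theorem 4.** *Let a local law satisfy Assumption 2, and let $\beta>\beta_0$. Take $w=0$ and $v^*=-\beta(1,1)$. For every $C>0$, there are a rigid planar target, with a number of leaders depending on $C$, and a time $T$ such that no trajectory on $[0,T]$ starting at the target satisfies $\|u\|_\infty\le C$.*

*Proof.* In the construction of Lemma 3, make every $j_-$ a leader and attach no pairs to it. All followers then have direction $(1,0)$ or $(0,1)$. Their effective disturbance $-v^*$ satisfies $e_i^\top(-v^*)=\beta$ and $\|v^*\|_\infty=\beta$. These are the only properties of $w_i$ used in that proof.

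Since $\delta_{j_-}=0$, the hypothesis of Lemma 2 holds whenever $j_+$ drifts. The induction in Lemma 3 and the comparison in Theorem 3 then apply unchanged. ∎

## VI. Numerical example

Take $f=100$, $\beta=1$ and $\gamma^0=0.1$. For $\phi\equiv\kappa$, the construction in Theorem 1 has $\rho=11$ and $\tau=1/9$. Equation (6) is linear. With $\omega^2=20\kappa/9$ and $0\le s<\pi/\omega$, the limiting gains are

$$\gamma_{\pm,j}=0.1+0.45(1-\cos\omega s),\qquad \gamma_0=0.1+4.95(1-\cos\omega s).$$

Ninety-nine gains approach the disturbance bound $1$, while the remaining gain approaches $10$, for every $\kappa$.

With $\phi(s)=\kappa e^{-10s}$, Theorem 2 bounds all inputs by $1+0.1(2+\ln100)<1.67$ along collision-free trajectories. The transient bound per follower, $\Psi(\gamma^0)$, rises from $0.405/\kappa$ to about $220/\kappa$.

## VII. Conclusions

For $f\ge5$ and small initial gains, the bearing-only law of [1] can command nearly $1+\sqrt f$ times the disturbance bound from zero initial error, and this factor is sharp. Slower adaptation at high gains makes the dependence on $f$ arbitrarily weak. No planar local law satisfying Assumption 2 removes it.

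The general lower bound uses followers of large degree and the componentwise descent condition. It remains open whether it extends to bounded degrees, to higher dimensions, or to laws outside that class, such as the edge-gain laws of [1] and [4].
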